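# DOUBT MAKES DEMPSTER'S RULE FEASIBLE WHEN THERE ARE POLYNOMIALLY MANY SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kreinovich, Bernat, Borrett, Mariscal and Villa asked whether beliefs can be computed feasibly with the help of an inference engine. For Dempster's rule their answer was negative. We show when it is positive, for an exact engine that is asked only about conjunctions of the given statements.

Suppose that each piece of knowledge leaves mass at least $p>0$ to the statement "true", and that the given statements have $N$ maximal consistent subsets ("scenarios"). Put $\kappa=\ln(1/p)/(1-p)$. We give a Monte-Carlo algorithm that approximates Dempster's beliefs with $N^{\kappa+1}$ calls of the engine, times a factor that is polynomial in the remaining parameters for fixed $p$. It needs to know neither the scenarios nor their number, and the conflict may be exponentially close to 1. If $p\le e^{-2}$ and a bound $N$ is supplied, the exponent drops to $\kappa$. For no $p$ can it be smaller than $\kappa$. With $p=0$, exponentially many calls may be needed even for linearly many scenarios.

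As a consequence, for fixed $p>0$ and arbitrary background knowledge, Dempster's rule is feasible for a language if and only if the number of logically independent statements in that language is bounded.

**Keywords:** Dempster-Shafer formalism, Dempster's rule, inference engine, Monte-Carlo methods, discounting, feasible.

## 1. FORMULATION OF THE PROBLEM

**Dempster's rule in brief.** A piece of knowledge is a finite set of statements with positive masses that add up to 1 (Shafer, 1976). Given $k$ pieces, choose one statement from each, independently and according to the masses. Dempster's rule defines

$$bel(Q)=P(\text{the chosen statements imply }Q\mid\text{they are consistent}).$$

The probability that they are inconsistent is called the *conflict*.

**Conflict is the obstacle.** Exact computation of beliefs is #P-complete (Orponen, 1990). Kreinovich et al. (1994) proposed to use an inference engine as an oracle, and to tolerate a small error and a small probability of failure. They proved that the rules of Smets and Yager then become feasible, while Dempster's rule does not, unless $RP=NP$.

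Direct simulation takes time proportional to $1/(1-\text{conflict})$ (Wilson, 1991). This is already exponential when half of the experts support $E$ and the other half support $\neg E$. Markov chains and importance sampling often do better (Moral and Wilson, 1994, 1996). If all possible worlds are listed in the input, the method of Karp, Luby and Madras (1989) removes the dependence on the conflict. But an inference engine supplies no such list. So *when can we use Dempster's rule if the engine is all we have?*

**Two parameters.** The first parameter is *doubt*. Kreinovich et al. observed that experts may be altogether wrong, and used this to justify algorithms that sometimes fail. The same observation can be built into each piece of knowledge, by reserving mass at least $p$ for the identically true statement. This is what Shafer's discounting does. We compute beliefs for knowledge bases of this form; their masses are otherwise arbitrary.

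The second parameter is the number $N$ of *scenarios*, that is, of maximal consistent sets of the experts' statements. It never exceeds the number of possible worlds, and it can be small when there are infinitely many worlds. In the example with $E$ and $\neg E$ it equals 2.

**Why not list the scenarios?** In general this cannot be done in time polynomial in $N$ and the input size. Such a listing algorithm would imply $P=NP$ (Lawler, Lenstra and Rinnooy Kan, 1980), and with an oracle it is impossible unconditionally (Angluin, 1988). Positive results for the equivalent problem of learning a hidden hypergraph restrict its structure (Angluin and Chen, 2006; Balkanski, Hanguir and Wang, 2022).

We show that with positive doubt one can always find *enough* scenarios: a list that accounts for almost all of the combined mass. For $p\le e^{-2}$ and a known bound $N$, we also determine the best possible exponent of $N$. It is

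$$\kappa=\kappa(p)=\frac{\ln(1/p)}{1-p}.$$

For example, $\kappa(0.1)\approx2.56$ and $\kappa(0.01)\approx4.65$.

**Earlier ideas that we use.** Karger (1999) estimated network unreliability by first listing the important cuts and then applying the Karp-Luby-Madras method. We follow this plan, although his first stage needs a graph. Growing a list of maximal sets by testing sets outside it is also a known idea (Gunopulos et al., 2003). Our contribution is the distribution from which the tests are drawn, together with the inequality that controls it (Lemma 1). That inequality is related to a classical inductive inequality of reliability theory (Grimmett, 1999, Section 2.5). The lower bounds use Angluin's device of hiding one set behind known ones.

**Plan.** Section 2 gives the definitions and the general algorithm. Section 3 treats the exponent and the case of no doubt. Section 4 classifies languages. The proofs are collected in Section 5.

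## 2. WITH POSITIVE DOUBT, THE RUNNING TIME IS POLYNOMIAL IN THE NUMBER OF SCENARIOS

**Inference engine: definition.** There is a nonempty set $\Omega$ of worlds, unknown to the algorithm. Every statement and query is true or false in each world. The symbols $\top$, $\bot$ and $\&$ denote truth, falsity and conjunction. The engine answers $I(S,S')=$ "yes" if and only if $S'$ is true in every world in which $S$ is true. We identify a finite set of statements with its conjunction, and call it *consistent* if $I(S,\bot)=$ "no".

An algorithm treats statements as labels. It may call $I(S,S')$, where $S$ and $S'$ are conjunctions formed from the statements of the knowledge base, the query $Q$, $\top$ and $\bot$. It may also draw uniform random numbers from $[0,1]$. Operations on real numbers, including powers and logarithms, count as single steps.

*Comment.* Kreinovich et al. allow engines that do not come from any set of worlds. Our algorithms need the fact that a subset of a consistent set is consistent, which such engines may violate.

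**Knowledge base: definitions.** Let $V_i$ be the set of statements of the $i$-th piece other than $\top$. We treat the sets $V_1,\dots,V_k$ as disjoint and nonempty, and put $V=\bigcup V_i$ and $n=|V|$. For $0<p<1$, the knowledge base *has doubt $p$* if $m_i(\top)\ge p$ for all $i$.

A *scenario* is a maximal consistent subset of $V$. It may contain several statements from one piece. Any consistent set can be extended to a scenario with at most $n$ calls, by trying the statements one at a time.

Let $0<\epsilon,\delta<1$. An algorithm *computes beliefs with precision $\epsilon$ and reliability $1-\delta$* if its output is within $\epsilon$ of $bel(Q)$ with probability at least $1-\delta$. We write $\mathrm{poly}$ for a polynomial in $n$, $1/\epsilon$ and $\ln(1/\delta)$ whose coefficients and degree depend only on $p$. Bounds on calls and time refer to the worst outcome of the random choices.

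**THEOREM 1.** *For every $p\in(0,1)$ there is an algorithm that computes Dempster's beliefs with precision $\epsilon$ and reliability $1-\delta$ for every engine and every knowledge base with doubt $p$. If there are $N$ scenarios, it makes at most $N^{\kappa+1}\,\mathrm{poly}$ calls and $N^{\kappa+2}\,\mathrm{poly}$ other steps. The algorithm is not given $N$.*

**Weights.** A *selection* is a subset of $V$ with at most one element from each $V_i$; an omitted piece stands for the choice of $\top$. Put

$$\lambda_a=\frac{m_i(a)}{m_i(\top)}\quad(a\in V_i),\qquad w(S)=\prod_{a\in S}\lambda_a.$$

The weight $w(D)$ of a family $D$ of selections is the sum of their weights. Let $Z$ be the weight of all consistent selections. Then $bel(Q)$ is the weight of the consistent selections that imply $Q$, divided by $Z$.

For $J\subseteq V$ put

$$y_i(J)=\sum_{a\in J\cap V_i}\lambda_a,\qquad Z(J)=\prod_i\bigl(1+y_i(J)\bigr).$$

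Thus $Z(J)$ is the weight of all selections contained in $J$, and $Z(J)\le Z$ if $J$ is consistent. Doubt $p$ gives

$$y_i(J)\le\Lambda:=\frac{1-p}{p}.$$

A list $L$ of scenarios *covers* a set $S$ if $S\subseteq J$ for some $J\in L$.

**Description of the algorithm.** For $J\subseteq V$ and $t\in[0,1]$ define a distribution $P_J^t$ on selections as follows. Independently for each $i$, omit the $i$-th piece with probability $(1+y_i(J))^{-t}$. Otherwise choose $a\in J\cap V_i$ with probability proportional to $\lambda_a$. In particular, $P_J^1(S)=w(S)/Z(J)$ for selections $S\subseteq J$.

Fix the numbers

$$\eta=\epsilon/2,\qquad G=\lceil\kappa k^3/\eta\rceil,\qquad C=(G+1)\,n\,(2G/\eta)^\kappa.$$

A *trial* for a list $L$ chooses $J\in L$, $t\in\{0,1/G,\dots,1\}$ and $a\in V$, uniformly and independently. It then draws a selection from $P_J^t$, adds $a$ to it, and outputs the resulting set.

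1) *Building the list.* Start with one scenario in $L$ and make trials. If the output of a trial is consistent and not covered, extend it to a scenario and append that scenario to $L$. Stop when a list of length $\ell$ has remained unchanged for $\lceil C\ell^\kappa\ln(4\ell^2/\delta)\rceil$ trials.

2) *Answering the query.* Choose $J\in L$ with probability proportional to $Z(J)$ and draw $S$ from $P_J^1$. Accept $S$ if $J$ is the first member of $L$ that contains it; otherwise try again. Obtain $m=\lceil2\epsilon^{-2}\ln(8/\delta)\rceil$ selections in this way, allowing $\lceil|L|\ln(4m/\delta)\rceil$ attempts for each. Output the fraction of them that imply $Q$, or 0 if the attempts run out.

*Comments.* 1. Stage 1 does not depend on $Q$. After it, each query costs only $m$ calls, which can be made in parallel. This is the same order as for Smets's and Yager's rules.

2. If the engine itself works in polynomial time, as for Horn clauses or linear inequalities, the whole computation is polynomial in the input size and $N$ for fixed $p$. No attempt has been made to optimize the factor $\mathrm{poly}$.

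## 3. FOR SMALL DOUBT AND A KNOWN BOUND $N$, THE BEST EXPONENT IS $\kappa$

The algorithm above may pay $N^\kappa$ for each new scenario. A recursive version pays this amount only once.

**THEOREM 2.** *Let $0<p\le e^{-2}$. There is an algorithm that, given a knowledge base with doubt $p$ and an upper bound $N$ on its number of scenarios, computes Dempster's beliefs with precision $\epsilon$ and reliability $1-\delta$. It makes at most $N^\kappa\,\mathrm{poly}$ calls and $N^{\kappa+1}\,\mathrm{poly}$ other steps.*

**Description of the algorithm.** We may assume that $N\le2^n$. Put

$$K=\left\lceil\frac{CN^{\kappa-1}}{p\eta}\,\ln\frac{2(n+1)N^2}{\delta}\right\rceil.$$

For a consistent set $T\subseteq V$, the procedure $\mathrm{Explore}(T)$ keeps its own list $L$, which initially consists of one scenario containing $T$. It makes trials for $L$. If the output $S$ is not covered by $L$ and $T\cup S$ is consistent, it runs $\mathrm{Explore}(T\cup S)$ and appends the returned list to $L$. After each trial has been processed, it compares the number of its own trials with $K|L|$, and returns $L$ if they are equal.

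The algorithm runs $\mathrm{Explore}(\emptyset)$ in place of Stage 1, and then runs Stage 2.

**THEOREM 3.** *Let $p\in(0,1)$ and $0<\gamma<\kappa(p)$. For every sufficiently large $N$ there are a query and a knowledge base with doubt $p$ and $n=\Theta(\log N)$ statements that have the following property. Any algorithm that computes the belief with precision $1/3$ and reliability $2/3$, for all engines giving at most $N$ scenarios, makes at least $N^\gamma$ calls for one of these engines.*

*Comments.* 1. Since $n$ is logarithmic in $N$, the factor $\mathrm{poly}$ cannot absorb any power of $N$. So the exponent in Theorem 2 is optimal.

2. If $p>e^{-2}$, or if no bound $N$ is supplied, we prove only that the best exponent lies between $\kappa$ and $\kappa+1$.

As $p\to0$, the exponent grows without bound. In the limit, having few scenarios does not help.

**THEOREM 4.** *For every $k$ there are a query and a knowledge base of $k$ pieces, each with two statements and no mass on $\top$, that have the following property. Precision $1/3$ and reliability $2/3$ require at least $2^k/3$ calls, even for engines that give at most $k+1$ scenarios and conflict less than 1.*

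*Comment.* The restriction to conjunctions matters in both lower bounds. An engine that accepts arbitrary formulas with new propositional variables can solve NP-complete problems, and approximate counting by hashing then becomes available (Stockmeyer, 1983).

## 4. A LANGUAGE IS FEASIBLE IF AND ONLY IF ITS INDEPENDENCE DIMENSION IS FINITE

**Definitions.** A *language* is a family of subsets of some set $\Theta$; these subsets are its statements and queries. *Background knowledge* is a nonempty set $\Omega\subseteq\Theta$, known only to the engine. Statements $E_1,\dots,E_d$ are *logically independent* if all $2^d$ combinations of their truth values occur in $\Theta$. The *independence dimension* of the language is the supremum of such $d$.

**THEOREM 5.** *Fix $p\in(0,1)$ and a language. Consider knowledge bases with doubt $p$ in this language, under arbitrary background knowledge.*

*(a) If the independence dimension is finite, the algorithm of Theorem 1 makes a number of calls and other steps that is polynomial in $n$, $1/\epsilon$ and $\ln(1/\delta)$.*

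*(b) If it is infinite, there is $c_0>0$ such that every algorithm with precision $1/3$ and reliability $2/3$ makes at least $e^{c_0n}$ calls in the worst case, for infinitely many $n$.*

*Comment.* Half-spaces and balls in a space of fixed dimension fall under (a), whatever the background knowledge is. One algorithm serves all languages in (a), and it need not be told which language is in use.

## 5. PROOFS

For $0<t\le1$ put

$$\kappa_t=\frac{1-p^t}{t(1-p)},$$

and put $\kappa_0=\kappa$. The inequalities $t(1-p)\le1-p^t\le t\ln(1/p)$ give $1\le\kappa_t\le\kappa$, with $\kappa_t>1$ for $t<1$. Also $t\kappa_t\le1$.

Call a family of selections *hereditary* if it is nonempty and contains all subsets of its members. The first lemma says that a random member of any hereditary family can be revealed gradually, so that each partial result can be compared with every distribution $P_J^t$.

**LEMMA 1.** *Let $D$ be hereditary. There are a random $\sigma\in D$ with distribution $w(\sigma)/w(D)$ and random times $\tau_a\in(0,1)$, $a\in\sigma$, with the following properties.*

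*(i) Given $\sigma$, the times are independent and have densities at most $k\kappa$.*

*(ii) Put $S_t=\{a\in\sigma:\tau_a\le t\}$. For all $J\subseteq V$, $t\in[0,1]$ and nonnegative functions $F$ on selections,*

$$w(D)^t\;E\bigl[F(S_t)\,\mathbf 1_{S_t\subseteq J}\bigr]\ \le\ Z(J)^t\,\bigl(E_J^t[F^{\kappa_t}]\bigr)^{1/\kappa_t},\tag{1}$$

*where $E_J^t$ denotes expectation under $P_J^t$.*

**Proof of Lemma 1.** We use induction on $k$. The case $k=0$ is trivial.

*Construction.* Let $D_0$ consist of the members of $D$ that omit the first piece. For $a\in V_1$ let $D_a=\{S\in D_0:S\cup\{a\}\in D\}$. Put

$$g_a=\frac{w(D_a)}{w(D_0)}\le1,\qquad g_0=1,\qquad \mu=\sum_{a\in V_1}\lambda_ag_a,\qquad Y=1+\mu.$$

Since $D$ is hereditary, $w(D)=Yw(D_0)$. Also $Y\le1/p$.

Choose $b=0$ with probability $1/Y$, and $b=a$ with probability $\lambda_ag_a/Y$. Generate the part of $\sigma$ in pieces $2,\dots,k$, and its times, by applying the induction hypothesis to $D_b$. If $b=a$, add $a$ to $\sigma$ and choose $\tau_a$ independently with

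$$P(\tau_a>t)=g_a^t\,\frac{Y^{1-t}-1}{Y-1}.$$

This function decreases continuously from 1 to 0 on $[0,1]$. The resulting $\sigma$ has the required distribution, and the times are independent given $\sigma$.

If $g_a>0$, then $w(D_a)\ge1$, while $w(D_0)\le p^{-(k-1)}$. The function $Y\ln Y/(Y-1)$ is increasing. So the density of $\tau_a$ is at most

$$\ln\frac1{g_a}+\frac{Y\ln Y}{Y-1}\le(k-1)\ln\frac1p+\kappa\le k\kappa.$$

This proves (i).

For $t=0$ both sides of (1) equal $F(\emptyset)$. For $t=1$ the right side is the sum of $w(S)F(S)$ over all selections $S\subseteq J$, and the left side is a part of that sum. So fix $0<t<1$, and put $s=\kappa_t$ and $\theta=s/(s-1)$.

*An auxiliary concave function.* For $y>0$ put

$$f(y)=\frac{(1+y)^t-1}{y},\qquad\Psi(y)=y\,f(y)^\theta,$$

and put $\Psi(0)=0$. With $r=1/(1+y)$, differentiation gives

$$\Psi'(y)=\theta f(y)^\theta\left(\frac{t(1-r)}{1-r^t}-\frac1s\right).$$

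By concavity of $x\mapsto x^t$, both $f(y)$ and the expression in parentheses decrease as $y$ grows. That expression vanishes at $r=p$, that is, at $y=\Lambda$. Hence $\Psi$ is increasing and concave on $[0,\Lambda]$, and decreasing after $\Lambda$. It follows that

$$\overline\Psi(y)=\Psi(\min(y,\Lambda))$$

is concave and nondecreasing on $[0,\infty)$, and that $\Psi\le\overline\Psi$.

*Reduction to one piece.* Write $y=y_1(J)$ and $Z'=Z(J)/(1+y)$. Let $S'$ be drawn from $P_J^t$ restricted to pieces $2,\dots,k$, and put

$$H_0=\bigl(E\,F(S')^s\bigr)^{1/s},\qquad H_a=\bigl(E\,F(S'\cup\{a\})^s\bigr)^{1/s}.$$

Condition on $b$ and, if $b=a$, on whether $\tau_a\le t$. Apply the induction hypothesis and use $w(D)/w(D_b)=Y/g_b$. This bounds the left side of (1) by

$$(Z')^t\Bigl(c_0H_0+\sum_{a\in J\cap V_1}c_aH_a\Bigr).\tag{2}$$

Here $c_0$ collects the cases in which the first piece contributes nothing to $S_t$:

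$$c_0=Y^{t-1}+\sum_{a:\,g_a>0}\frac{\lambda_ag_a}{Y}\Bigl(\frac Y{g_a}\Bigr)^tP(\tau_a>t)=Y^{t-1}+Y^{t-1}(Y^{1-t}-1)=1.$$

The other coefficients are $c_a=0$ if $g_a=0$, and otherwise

$$c_a=\frac{\lambda_ag_a}{Y}\Bigl(\frac Y{g_a}\Bigr)^tP(\tau_a\le t)=\lambda_a\Bigl(g_a^{1-t}Y^{t-1}-\frac{g_a}{\mu}\bigl(1-Y^{t-1}\bigr)\Bigr).$$

*The estimate for one piece.* Let $g_a>0$ and $z=\mu/g_a$. Hölder's inequality gives

$$1+zg_a^{1-t}\le(1+z)^t(1+zg_a)^{1-t}=(1+z)^tY^{1-t}.$$

Therefore

$$1+z\,c_a/\lambda_a=Y^{t-1}\bigl(1+zg_a^{1-t}\bigr)\le(1+z)^t,$$

which means that $c_a\le\lambda_af(\mu/g_a)$.

The numbers $\lambda_ag_a/\mu$, for $a\in J\cap V_1$ with $g_a>0$, have sum at most 1. Apply Jensen's inequality to $\overline\Psi$ with these weights, placing the remaining weight at 0. Summing over these $a$, we obtain

$$\sum_a\lambda_a\Bigl(\frac{c_a}{\lambda_a}\Bigr)^\theta\le\sum_a\frac{\lambda_ag_a}{\mu}\,\overline\Psi\Bigl(\frac\mu{g_a}\Bigr)\le\overline\Psi(y)=y f(y)^\theta.\tag{3}$$

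If $y=0$, then (2) is already the required bound. Otherwise put $\nu_0=1$ and $\nu_a=\lambda_af(y)$ for $a\in J\cap V_1$. These numbers have sum $(1+y)^t$, and after normalization they are the probabilities of the first piece under $P_J^t$. Let $j$ range over $\{0\}\cup(J\cap V_1)$. By (3),

$$\sum_jc_j^\theta\nu_j^{1-\theta}\le1+yf(y)=(1+y)^t.$$

A second application of Hölder's inequality gives

$$\sum_jc_jH_j\le\Bigl(\sum_j\nu_jH_j^s\Bigr)^{1/s}\Bigl(\sum_jc_j^\theta\nu_j^{1-\theta}\Bigr)^{1/\theta}\le(1+y)^t\bigl(E_J^t[F^s]\bigr)^{1/s}.$$

Substituting this into (2), we get (1). Q.E.D.

**LEMMA 2.** *Let $D$ be hereditary, and let $L$ be a list of $\ell\ge1$ scenarios with $Z(J)\le R\,w(D)$ for all $J\in L$. Suppose that the uncovered members of $D$ have weight at least $\eta\,w(D)$. Then a trial outputs an uncovered member of $D$ with probability at least*

$$C^{-1}\min_{0\le t\le1}(\ell R^t)^{-\kappa_t}.$$

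**Proof of Lemma 2.** Let $A$ be the set of selections $S$ such that $S\cup\{a\}$ is an uncovered member of $D$ for some $a\in V$.

Take the process of Lemma 1. The set $S_0=\emptyset$ is covered, while $S_1=\sigma$ is uncovered with probability at least $\eta$. By (i), the probability that two of the times lie in the same interval $(j/G,(j+1)/G]$ is at most $\binom k2k\kappa/G\le\eta/2$.

So, with probability at least $\eta/2$, the sequence $S_0,S_{1/G},\dots,S_1$ passes from a covered set to an uncovered one by adding a single statement. Hence there is a fixed grid point $t$ for which

$$P(S_t\in A\text{ and }S_t\text{ is covered})\ge\frac{\eta}{2G}.$$

Apply (1) to the indicator of $A$, sum over $J\in L$, and use the concavity of $x\mapsto x^{1/\kappa_t}$:

$$\frac\eta{2G}\le R^t\sum_{J\in L}P_J^t(A)^{1/\kappa_t}\le\ell R^t\Bigl(\frac1\ell\sum_{J\in L}P_J^t(A)\Bigr)^{1/\kappa_t}.$$

Thus the average of $P_J^t(A)$ over $L$ is at least $(\eta/2G)^\kappa(\ell R^t)^{-\kappa_t}$. A trial chooses this $t$ with probability $1/(G+1)$. Given a selection in $A$, it chooses a suitable $a$ with probability at least $1/n$. Q.E.D.

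**Proof of Theorem 1.** Call a list *adequate* if the consistent selections that it does not cover have weight at most $\eta Z$.

Apply Lemma 2 to the family of all consistent selections, with $R=1$. If a list of length $\ell$ is not adequate, each trial enlarges it with probability at least $1/(C\ell^\kappa)$. So Stage 1 stops with an inadequate list with probability at most $\sum_\ell\delta/(4\ell^2)<\delta/2$.

Every appended scenario contains an uncovered set, so it is new. Hence $\ell\le N$ throughout. Since $N\le2^n$, there are at most $N^{\kappa+1}\,\mathrm{poly}$ trials. Each takes at most one call and $O(nN)$ other steps. The extensions to scenarios take at most $nN$ calls in all.

In Stage 2, one attempt produces and accepts a given covered selection $S$ with probability $w(S)/\sum_{J\in L}Z(J)$. So an accepted selection is distributed over the covered selections in proportion to $w$. An attempt is accepted with probability at least $1/|L|$, so the attempts run out with probability at most $\delta/4$.

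All covered selections are consistent. If $L$ is adequate, the distribution of an accepted selection is therefore Dempster's distribution conditioned on an event of probability at least $1-\eta$. The probability that it implies $Q$ thus differs from $bel(Q)$ by at most $\eta=\epsilon/2$. By Hoeffding's inequality, the sampling error exceeds $\epsilon/2$ with probability at most $2e^{-m\epsilon^2/2}\le\delta/4$. The three failure probabilities add up to at most $\delta$. Q.E.D.

**Proof of Theorem 2.** *The exponent.* We first show that

$$(1+t)\kappa_t\le\kappa\qquad(0\le t\le1).\tag{4}$$

Let $t>0$ and $x=t\ln(1/p)$. Since $p\le e^{-2}$, we have $t\le x/2$. The elementary inequality $e^{-x}\ge(2-x)/(2+x)$ gives

$$(1+t)(1-p^t)\le(1+x/2)(1-e^{-x})\le x.$$

Dividing by $t(1-p)$, we get (4). In particular, $\kappa\ge2$.

*One trial.* Fix a scenario $M$. For a list $L$ of length $\ell\le N$, let $U$ be the weight of the uncovered selections contained in $M$. Say that $L$ *serves* $M$ if $U\le\eta Z/N$. Call a trial a *hit* if its output is an uncovered subset of $M$. We claim that if $L$ does not serve $M$, then

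$$P(\text{hit})\ge\frac{p\eta}{C\ell N^{\kappa-1}}.\tag{5}$$

Let $D$ be the family of all selections contained in $M$, and put $u=U/Z(M)$.

Suppose first that $u\ge1/2$. Since $w(D)\ge U>\eta Z/N$, Lemma 2 applies with $R=N/\eta$. Using $\ell\le N$, $t\kappa_t\le1$ and (4), we get

$$(\ell R^t)^{\kappa_t}\le\ell N^{(1+t)\kappa_t-1}/\eta\le\ell N^{\kappa-1}/\eta.$$

This gives (5).

Now suppose that $u<1/2$. Draw $\sigma$ and $\sigma'$ independently from $P_M^1$. Let $\sigma^i$ agree with $\sigma'$ on the first $i$ pieces and with $\sigma$ on the rest. Each $\sigma^i$ has distribution $P_M^1$. With probability $u(1-u)\ge u/2$, the selection $\sigma^0$ is covered and $\sigma^k$ is not. So for some fixed $i$, with probability at least $u/(2k)$, the selection $\sigma^{i-1}$ is covered and $\sigma^i$ is not.

In that event $\sigma^i\setminus V_i$ is covered and belongs to the set $A$ from the proof of Lemma 2. For every selection $S$,

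$$P(\sigma^i\setminus V_i=S)\le\frac{w(S)\,(1+y_i(M))}{Z(M)}\le\frac{w(S)}{p\,Z(M)}.$$

Hence the covered members of $A$ have weight at least $pU/(2k)$. Since $Z(J)\le Z$ for $J\in L$,

$$\sum_{J\in L}P_J^1(A)\ge\frac{pU}{2kZ}\ge\frac{p\eta}{2kN}.$$

So a trial is a hit with probability at least $p\eta/\bigl(2kN\ell(G+1)n\bigr)$. This implies (5), because $C\ge2k(G+1)n$ and $\kappa\ge2$.

*Cost.* Every scenario returned by a recursive call $\mathrm{Explore}(T\cup S)$ contains $S$, and so is absent from the caller's list. By induction, no list has repetitions, and the lists returned at any one depth of the recursion are pairwise disjoint.

All members of the caller's list contain $T$, while $S$ is uncovered. So $T\cup S$ is strictly larger than $T$, and there are at most $n+1$ levels of recursion. An invocation that returns $\ell$ scenarios makes $K\ell$ trials of its own. Hence there are at most $(n+1)KN=N^\kappa\,\mathrm{poly}$ trials in all. Each invocation contributes its own first scenario, so there are at most $N$ invocations. The stated bounds now follow as in Theorem 1.

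*Correctness.* Consider $\mathrm{Explore}(T)$ with $T\subseteq M$. Suppose that it returns a list of length $\ell$ that does not serve $M$, and that none of its own trials is a hit. Then it has made $K\ell$ trials without a hit, each for a list of length at most $\ell$ that does not serve $M$. By (5), this has probability at most $\exp\bigl(-Kp\eta/(CN^{\kappa-1})\bigr)$. Summing over $\ell\le N$ gives at most

$$\delta'=\frac{\delta}{2(n+1)N}.$$

If a hit does occur, the first one starts a recursive call on a strictly larger subset of $M$. When the list returned by that call serves $M$, so does the caller's list. By downward induction on $|T|$, the list returned by $\mathrm{Explore}(T)$ fails to serve $M$ with probability at most $(n+1-|T|)\delta'$.

Therefore, with probability at least $1-\delta/2$, the list returned by $\mathrm{Explore}(\emptyset)$ serves all scenarios. Every consistent selection lies in some scenario, so this list is adequate. Stage 2 was analyzed in the proof of Theorem 1. Q.E.D.

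**Proofs of Theorems 3 and 4.** Both theorems use the same construction.

*The knowledge base and the engines.* Take $k$ pieces. Each contains $q$ atomic statements of mass $(1-p)/q$ and, if $p>0$, the statement $\top$ with mass $p$. Let $Q$ be one more atom. We identify a world with the set of atoms that are true in it.

Let $\mathcal B$ be a nonempty family of $h$-element subsets of $\{1,\dots,k\}$. Suppose that any set meeting every member of $\mathcal B$ has at least $r$ elements. For $B\in\mathcal B$ put $J_B=\bigcup_{i\notin B}V_i$. Let $\Omega_*$ consist of all subsets of the sets $J_B\cup\{Q\}$.

Form a random set $M$ by deleting from $V$ one uniformly chosen atom of each piece, independently. Put

$$\Omega_0=\Omega_*\cup\{M\},\qquad\Omega_1=\Omega_*\cup\{M\cup\{Q\}\}.$$

Each of these two engines gives at most $|\mathcal B|+1$ scenarios.

*The beliefs.* Under $\Omega_0$, every consistent selection is true in a world in which $Q$ is false. So $bel(Q)=0$.

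Under $\Omega_1$, a consistent selection that lies in no $J_B$ is true only in the world $M\cup\{Q\}$, and therefore implies $Q$. A selection drawn according to the masses lies in a given $J_B$ with probability $p^h$, and in $M$ with probability $(1-(1-p)/q)^k$. Thus, under $\Omega_1$,

$$1-bel(Q)\le|\mathcal B|\,p^h\Bigl(1-\frac{1-p}{q}\Bigr)^{-k}.\tag{6}$$

*The calls.* Consider a call $I(S,S')$. If $S$ contains $\bot$, all three engines answer "yes". If $S$ is true in some world of $\Omega_*$, then its set of atoms is itself such a world. In this case all three engines answer "yes" exactly when $S'$ contains no $\bot$ and no atom outside $S$.

In the remaining case, $S\cap V$ lies in no $J_B$, so it contains atoms from at least $r$ pieces. All three engines answer "yes" unless $S\cap V\subseteq M$. For a fixed $S$, this inclusion has probability at most $\rho=(1-1/q)^r$.

Suppose that an algorithm makes at most $T$ calls for all engines $\Omega_0,\Omega_1$. Fix its random numbers, and follow its run with $\Omega_*$ for up to $T$ calls. These calls do not depend on $M$. With probability at least $1-T\rho$, the engines $\Omega_0$ and $\Omega_1$ give the same answers to them as $\Omega_*$, and so lead to the same output.

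If the right side of (6) is at most $0.1$, one output cannot be within $1/3$ of both beliefs. The success probability, averaged over $M$ and the two engines, is then at most $1/2+T\rho/2$. So reliability $2/3$ requires

$$T\ge\tfrac13\,(1-1/q)^{-r}.\tag{7}$$

*Parameters for Theorem 4.* Take $p=0$ and $q=2$, and let $\mathcal B$ consist of the $k$ singletons. Then $r=k$, and the right side of (6) is 0. The conflict is $1-2^{-k}$. Inequality (7) gives $T\ge2^k/3$.

*Parameters for Theorem 3.* For large integers $q$ put

$$\alpha=-\ln\Bigl(1-\frac{1-p}{q}\Bigr),\qquad c=\frac{\ln(1/p)-3/q}{\alpha},\qquad\beta=-\Bigl(1+\frac1q\Bigr)\ln\Bigl(1-\frac{c}{q(c-1)}\Bigr).$$

As $q\to\infty$, we have $c/q\to\kappa$ and $q\beta\to1$. Fix $q$ so large that $c>2$, $0<\beta<3/q$ and $c/(q^2\beta)>\gamma$. For large $N$ put

$$h=\lfloor(\ln N)/\beta\rfloor,\qquad k=\lfloor ch\rfloor,\qquad r=\lfloor k/q\rfloor.$$

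Then $n=qk=\Theta(\log N)$.

Choose $N-1$ subsets of $\{1,\dots,k\}$ of size $h$, uniformly and independently. Each of them misses a fixed $r$-element set with probability at least

$$\pi=\Bigl(1-\frac r{k-h}\Bigr)^h=\exp\Bigl(-\frac{\beta h}{1+1/q}+o(h)\Bigr).$$

Since $N\ge e^{\beta h}$, the product $(N-1)\pi$ grows exponentially in $h$. The probability that some $r$-element set meets all the chosen subsets is at most $2^ke^{-(N-1)\pi}$, which is less than 1 for large $N$. So a suitable family $\mathcal B$ with $|\mathcal B|\le N-1$ exists.

The right side of (6) is at most

$$e^{\beta(h+1)}\,p^h\,e^{\alpha ch}=e^{\beta}\,e^{(\beta-3/q)h},$$

which tends to 0. Hence (7) applies, and for large $N$

$$T\ge\tfrac13e^{r/q}=N^{c/(q^2\beta)-o(1)}\ge N^\gamma.$$

Q.E.D.

**Proof of Theorem 5.** (a) Let the independence dimension be $d$. To each point of $\Theta$ assign the set of statements of $V$ that are true at it. Every scenario is one of these sets, by maximality.

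We use the theorem of Sauer (1972) and Shelah (1972): if a family of subsets of an $n$-element set does not induce all subsets on any $d+1$ elements, then it has at most $\sum_{j\le d}\binom nj$ members. It gives $N\le(n+1)^d$, and Theorem 1 applies.

(b) Take the construction of Theorem 3 with $\gamma=1<\kappa$. Represent its $n+1$ atoms by logically independent statements of the language. Every set of atoms is then realized at some point of $\Theta$. So every engine of that construction arises from suitable background knowledge. The lower bound of $N$ calls is exponential in $n$, because $n=\Theta(\log N)$. Q.E.D.
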